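# The Price of As-You-Go Relay Placement on a Random Lattice Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person who deploys wireless relays while walking along an unknown path builds a costlier network than one who has surveyed the path. We determine how much costlier. The path takes independent random steps to the North or to the East, and its length is geometric. The hop cost is smooth and strictly convex, and the most economical hop length is $R$ steps. We let $R$ and the mean extent of the path, $1/\rho$ hops, both tend to infinity. We prove that the relative loss of the optimal as-you-go policy against the optimal planned deployment is asymptotic to $\chi\rho+K R^{-4/3}\ln R$. The constant $\chi$ is explicit, and $K$ is an explicit multiple of the ground state constant of an elastic curve in a Brownian potential. We also find the value of exploring ahead. When $\rho=O(R^{-4/3})$, seeing $R^\beta$ steps ahead recovers the fraction $\frac32(\beta-1)$ of the loss for $1\le\beta\le\frac53$, and a simple algorithm attains this for $\beta>1$. Finally, for all $\rho\le1$, a suitable distance threshold is within a factor $1+O(R^{-2})$ of the optimal as-you-go policy.

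## I. Introduction

When there is no time to survey a building or a forest trail, relays must be dropped by a person who discovers the route while walking it. Optimal rules for doing so are known in several models. But an optimal rule does not tell the designer what is given up by omitting the survey, or how much of it could be recovered by scouting ahead.

We answer both questions asymptotically for the random lattice path model of Sinha, Chattopadhyay, Naveen, Coupechoux and Kumar [1]. Let $R$ be the hop length with the least cost per unit distance, and let $R/\rho$ be the mean extent of the path. Let $J_\ell$ be the optimal expected cost when the deployment person sees $\ell$ steps ahead. Thus $J_0$ is the optimum studied in [1], and $J_\infty$ is the planned optimum. For the smooth, strictly convex costs of Section II, and $\ell=\lceil R^\beta\rceil$ with $1<\beta\le\infty$, we prove that
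$$
\frac{J_0}{J_\ell}-1\ \sim\ \chi\rho+\alpha\Big(\frac{4\nu^4}{\kappa}\Big)^{1/3}\min\Big\{\beta-1,\frac23\Big\}\,\frac{\ln R}{R^{4/3}}
\tag{1}
$$
as $R\to\infty$ and $\rho\to0$. Here $\chi,\kappa,\nu$ are explicit, and $\alpha$ is a universal constant. The first term is the price of not knowing where the path ends. The second is the price of not knowing where it turns.

The form of the second term has an informal explanation. Moving one relay by $y$ steps makes the spacing uneven, at a relative cost of order $y^2/R^2$. It also changes the sideways offsets of two hops, which has a random effect of order $\sqrt{Ry}/R^2$. Balancing the two gives $y\approx R^{1/3}$ and a saving of order $R^{-4/3}$. Moving $j$ consecutive relays gradually, by up to $jR^{1/3}$ steps, saves the same amount per relay. These savings add over the dyadic values of $j$, until at $j\approx R^{2/3}$ the displacement is a whole hop.

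### A. Related Work

Practical systems, such as that of Souryal et al. [2], place a relay when the link to the previous one has become too weak. Mondal et al. [3] formulated optimal sequential placement on a line. Sinha et al. [1] treated the lattice path, proved that a one-step-look-ahead rule is optimal under their conditions on the cost, and observed numerically that a tuned distance threshold does almost as well.

Chattopadhyay et al. [4] studied "explore-forward" deployment on a line with shadowing, and assessed its advantage numerically. Sequential and offline placement on a line are compared by simulation in [5]. We know of no earlier determination of even the order of the gap for the lattice path.

The cube-root balance between a parabola and Brownian motion goes back to Chernoff [6]. The accumulation of equal gains over many scales appears in the matching theorem of Leighton and Shor [7], and in the work of Ding and Wirth on the random field Ising model [8]. Otto, Palmieri and Wagner [9] proved the existence of $\alpha$ for a curve in independent Brownian potentials. Otto and Palmieri [10] obtained a sharp error term for a close variant, which Cheng et al. [11] connected to min-max matching.

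We use the theorem of [9], and we borrow from [9], [10] the dyadic decomposition and the discretization of boundary values. Those results do not apply directly to relays. Even for a Brownian path our potential is quadratic in the noise, it couples neighbouring relays, and our policies are restricted in what they may see.

### B. Outline and Our Contributions

Section II gives the model and the assumptions, which hold throughout. Our contributions are as follows.

- For $\rho\le1$, we prove that a distance threshold loses only $O(R^{-2})$ against the optimal as-you-go policy. This explains the observation in [1]. We also evaluate $J_0$ asymptotically (Section III).
- We show that the saving available from knowledge of the turns is governed by the constant of [9] (Section IV).
- We give an explore-forward algorithm that realizes this saving (Section V).
- We prove that no policy with the same lookahead does asymptotically better, which gives (1) (Section VI).

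The longer proofs are in the Appendices.

## II. System Model

### A. Random Path

Fix $0<q<1$. The path $(X_t)_{t\ge0}$ starts at the origin. Its steps are independent, and equal $(1,0)$ with probability $q$ and $(0,1)$ otherwise. It ends at an independent time $T\ge1$ with $\mathbb P(T>t)=(1-p)^t$. For the analysis we define $X_t$ beyond $T$ as well.

Let $\mu=(q,1-q)$ and $m=|\mu|$. We use the orthonormal coordinates along and across the mean direction,
$$
U_t=X_t\cdot\mu/m,\qquad V_t=X_t\cdot(1-q,-q)/m .
$$
Each step increases $U$ by an amount between $\min\{q,1-q\}$ and $1$, and $U_t=mt+(2q-1)V_t$. The steps of $V$ have mean zero and variance $\nu m$, where
$$
\nu=q(1-q)/m^3 .
$$

### B. Cost Definition

Relays are placed at points of the path, and a source is placed at $X_T$. Each node transmits to the preceding one, the sink being at the origin. A hop of Euclidean length $r$ costs $F(r/R)$, including the price of its transmitting node. The function $F$ is fixed and satisfies:

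- **(C1)** $F$ is $C^1$ on $[0,\infty)$ and $C^3$ on $(0,\infty)$, and $F'(0)=0$.
- **(C2)** $F''>0$ on $(0,\infty)$, and $F'(z)\to\infty$ as $z\to\infty$.
- **(C3)** $F(1)=F'(1)=1$.

Condition (C3) fixes the units. It gives $F(z)\ge z$, with equality only at $z=1$. Put
$$
\kappa=F''(1),\qquad \chi=\int_0^1(F(z)-z)\,dz,\qquad \rho=pR/m .
$$

For example, take the power cost $P_m+\gamma r^\eta$ of [1], with $\eta>1$ and relay price $\lambda$. Define $R$ by $\lambda+P_m=\gamma(\eta-1)R^\eta$, and divide all costs by $\gamma\eta R^\eta$. Then $F(z)=(\eta-1+z^\eta)/\eta$, $\kappa=\eta-1$ and $\chi=(\eta-1)/(2\eta+2)$. Unlike [1], we also charge $\lambda$ for the source, which adds the same constant to every policy.

A hop whose $(U,V)$ increment is $(Ra,Rb)$ has *excess cost*
$$
\varphi(a,b)=F\big(\sqrt{a^2+b^2}\big)-a .
$$
By monotonicity and convexity, for $a\ge0$,
$$
\varphi(a,b)\ge\varphi(a,0)\ge c\min\{(a-1)^2,|a-1|\}. \tag{2}
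$$
Near $(1,0)$, Taylor's theorem gives
$$
\varphi(a,b)=\tfrac\kappa2(a-1)^2+\tfrac12b^2+O\big(|a-1|^3+|a-1|b^2+b^4\big). \tag{3}
$$

### C. Deployment Policies and Problem Formulation

A policy has *lookahead* $\ell$ if its decision at step $t$ depends only on the path up to step $\min\{t+\ell,T\}$, on whether $T\le t+\ell$, and on independent randomness. Let $J_\ell$ be the infimum of the expected total cost over such policies.

The values of $a$ over all hops add up to $U_T/R$, whose mean is $1/\rho$. Hence the expected cost of any policy is
$$
1/\rho+\Phi, \tag{4}
$$
where $\Phi$ is its expected total excess cost.

Limits are taken as $R\to\infty$ and $\rho\to0$, at arbitrary relative rates. Positive constants $c,C$ may depend on $q$, $F$ and other fixed parameters, but not on $R$ or $\rho$. We write
$$
n=\ln R,\qquad \varepsilon=\nu/R,\qquad s=\varepsilon^{2/3},\qquad \zeta=R^{-1/10}.
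$$
An estimate holds *with overwhelming probability* (w.o.p.) if its failure probability is below any prescribed power of $1/R$ for large $R$. Its constants may depend on that power. We freely take union bounds over polynomially many such estimates.

## III. Deployment without Lookahead

The *distance threshold policy* with threshold $r$ places a relay as soon as the distance from the previous node is at least $r$. Let $J^{(r)}$ be its expected cost.

**Theorem 1.** *There are $C$ and $R_0$, depending only on $q$ and $F$, such that the following holds for $R\ge R_0$ and $\rho\le1$. If $r$ solves $F'(r/R)=\rho J_0$, then*
$$
J_0\le J^{(r)}\le(1+CR^{-2})J_0 .
$$

**Theorem 2.** *As $R\to\infty$ and $\rho\to0$,*
$$
\rho J_0=1+\frac{\nu}{2R}+(\chi+o(1))\rho+O(R^{-2}).
$$

*Proof Outline.* In each hop, the threshold rule and the one-step-look-ahead rule disagree at $O(1)$ steps on average, and each disagreement costs about $R^{-2}$. The threshold policy is then evaluated by a renewal argument. See Appendix A for both proofs. ∎

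## IV. Brownian Formulation

### A. Cost of a Block of Hops

Fix $c_0>0$. Let $N$ be a power of two with $R^{c_0}\le N\le1/s$, and let $\theta\in[0,2N]$. We describe $N$ consecutive hops by a vector $h\in\mathbb R^{N+1}$ of displacements from an evenly spaced grid:
$$
x_i=\theta+i+sh_i,\qquad I_i=(x_{i-1},x_i].
$$
Call $h$ *regular* if $x_0\in[0,4N]$ and $s|h_i-h_{i-1}|\le\zeta$ for all $i$.

Let $\tau(x)=\min\{t:U_t\ge Rx\}$. Let $S(h)$ be the total excess cost of the hops between nodes at steps $\tau(x_0),\dots,\tau(x_N)$.

For a standard two-sided Brownian motion $B$, write $B(I)=\int_I dB$, and define
$$
D(h)=\frac12\sum_{i=1}^N(h_i-h_{i-1})^2,\qquad
G(h)=-\frac1{2\sqrt s}\sum_{i=1}^N\big(B(I_i)^2-|I_i|\big).
$$
Here $D$ measures uneven spacing, and $G$ measures the saving in sideways offsets.

**Lemma 1.** *The path and $B$ can be coupled so that, w.o.p., every regular $h$ satisfies*
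$$
S(h)=\tfrac12N\varepsilon+s^2\big[(\kappa+o(1))D(h)-G(h)+o(N)\big]. \tag{5}
$$
*The cost $\bar S=S(0)$ of the even grid satisfies $0\le\bar S\le CN$ and $\mathbb E\bar S=\frac12N\varepsilon+o(Ns^2)$. Moreover, w.o.p.,*
$$
\bar S=\tfrac12N\varepsilon+O\big(\varepsilon\sqrt{Nn}\big)+o(Ns^2)\le N\varepsilon. \tag{6}
$$
*All errors are uniform in $h$ and $\theta$.*

*Proof.* See Appendix B. ∎

### B. The Maximal Saving

Let $W_1,W_2,\dots$ be independent standard two-sided Brownian motions. Let $h^*$ maximize $\sum_{i=1}^{L-1}W_i(h_i)-D(h)$ subject to $h_0=h_L=0$. By [9, Theorem 2], there is a constant $\alpha\in(0,\infty)$ such that
$$
\frac{\sum_i W_i(h_i^*)-D(h^*)}{L\ln L}\to\alpha,\qquad \frac{D(h^*)}{L\ln L}\to\frac\alpha3 \tag{7}
$$
in probability, as $L\to\infty$ through powers of two.

For $\kappa'>0$, put $\alpha_{\kappa'}=\alpha(4/\kappa')^{1/3}$. Define
$$
\mathcal H=\{h\in\mathbb R^{L+1}:\ h_0=h_L=0,\ D(h)\le Ln^{7/4}\}.
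$$

**Theorem 3.** *Fix $c_0,\kappa',\delta>0$.*

*1) Let $L$ be a power of two with $R^{c_0}\le L\le1/(sn^5)$. Let $g$ be a deterministic affine function on $\{0,\dots,L\}$ with $s|g_1-g_0|\le2\zeta$. Then, for a block of $L$ hops, w.o.p.,*
$$
\Big|\max_{h\in\mathcal H}\big\{G(g+h)-G(g)-\kappa'D(h)\big\}-\alpha_{\kappa'}L\ln L\Big|\le\delta L\ln L .
$$

*2) For $N$ and $\theta$ as above, w.o.p., every regular $h$ satisfies*
$$
G(h)-G(0)\le(\kappa'+\delta)D(h)+\delta h_0^2/N+(\alpha_{\kappa'}+\delta)N\ln N .
$$

*Proof Outline.* In Part 1 each relay stays in a short window. Given the Brownian increments between windows, $G$ is, up to a small remainder, a sum of independent Brownian potentials with random variances. We discard the finest $O(\ln n)$ scales and then replace these variances by their mean, which tends to $2$. For Part 2 we apply Part 1 to sub-blocks, and show that the coarsest $O(\ln n)$ scales contribute little. See Appendix C. ∎

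## V. An Explore-Forward Algorithm

Fix $\beta\in(1,\infty]$, and let $\ell=\lceil R^\beta\rceil$, with $\ell=\infty$ if $\beta=\infty$. Put
$$
K_\beta=\alpha\,(4\nu^4/\kappa)^{1/3}\min\{\beta-1,\,2/3\}.
$$
Let $L$ be the largest power of two not exceeding $\min\{R^{\beta-1},1/s\}/n^5$. Then
$$
\alpha_\kappa s^2\ln L=(K_\beta+o(1))R^{-4/3}\ln R .
$$

**Algorithm 1.** In each round, take the most recent node as the origin.

1. Inspect the path until $U$ exceeds $2LR$ or the path ends.
2. If $U$ has exceeded $2LR$, find the cheapest chain of hops from the origin to $X_{\tau(L)}$. This is a shortest path computation. Place its relays, including one at $X_{\tau(L)}$, and begin a new round.
3. Otherwise, let $y=U_T/R$ and $k=\lceil y\rceil$. Place relays at steps $\tau(iy/k)$ for $0<i<k$, place the source, and stop.

A round inspects at most $CLR\le\ell$ steps, so the algorithm has lookahead $\ell$.

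**Theorem 4.** *As $R\to\infty$ and $\rho\to0$, the expected excess cost of Algorithm 1 satisfies*
$$
\rho\Phi\le\frac\nu{2R}-(K_\beta-o(1))\frac{\ln R}{R^{4/3}}+o(\rho).
$$

*Proof.* Take $N=L$ and $\theta=0$. Every $h\in\mathcal H$ is regular, because $s|h_i-h_{i-1}|\le s\sqrt{2D(h)}\le\sqrt s$. So the excess cost of Step 2 is at most $\min_{\mathcal H}S$, which never exceeds $\bar S$.

By (5) and Part 1 of Theorem 3, with $\kappa'=\kappa+\delta$, w.o.p.
$$
\min_{\mathcal H}S\le\bar S-(\alpha_{\kappa+\delta}-2\delta)s^2L\ln L .
$$
Since $\delta$ is arbitrary, the mean excess cost of Step 2, applied to the unterminated path, is at most
$$
L\big[\varepsilon/2-(\alpha_\kappa-o(1))s^2\ln L\big]. \tag{8}
$$

Imagine repeating Step 2 forever on the unterminated path. The excess cost of each round is nonnegative, and is independent of $T$ and of the earlier path. A round is actually executed only if it starts before $T$. The expected number of rounds that start before $T$ is at most $1+1/(\rho L)$. Multiplying by (8), and using $L\varepsilon=o(1)$, gives the claimed bound for these rounds.

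It remains to show that Step 3 has expected excess cost $o(1)$. Its $k\le2L$ hops satisfy $|a-1|\le1/k+1/R$. Condition on $T$, and apply Hoeffding's inequality to all stretches of at most $CR$ steps among the last $CLR$ steps. W.o.p. each hop then has $b^2\le Cn/R$.

On bounded sets $\varphi\le C((a-1)^2+b^2)$. So the excess cost of Step 3 is at most $C/k+CLn/R$ w.o.p., and at most $CL$ always. Finally, $k\ge\min\{U_T/R,L-1\}$, with $U_T$ now measured from the sink. This tends to infinity in probability, so $\mathbb E(1/k)\to0$. ∎

## VI. The Value of Lookahead

We now prove the main result.

**Theorem 5.** *Assume $0<q<1$ and (C1)–(C3). Fix $\beta\in(1,\infty]$ and let $\ell=\lceil R^\beta\rceil$. As $R\to\infty$ and $\rho\to0$,*
$$
\rho J_\ell=1+\frac\nu{2R}-(K_\beta+o(1))\frac{\ln R}{R^{4/3}}+o(\rho).
$$
*Consequently, (1) holds.*

*Proof.* Theorem 4 gives the upper bound, and (1) will follow from Theorem 2. We prove the lower bound. Since $J_\ell\ge J_\infty$, it suffices to treat two cases.

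- If $\beta<5/3$, let $N$ be the least power of two with $N\ge2\ell/R$.
- If $\beta=\infty$, let $N$ be the largest power of two with $N\le1/s$.

In both cases $\ln N\sim\min\{\beta-1,2/3\}\,n$ and $N\varepsilon=O(R^{-1/3})$.

*Step 1: Blocks.* Consider any policy. Let its nodes be at steps $0=t_0<\dots<t_M=T$. Put $y_i=U_{t_i}/R$ and $a_i=y_i-y_{i-1}$. Group the hops into consecutive blocks of $N$, numbered $0,\dots,\bar k-1$, where $\bar k=\lceil M/N\rceil$. Only the last block can be incomplete.

Let $S_k$ be the excess cost of block $k$, and let $E_k$ be the sum of $(a_i-1)^2$ over it. A complete block is *regular* if all its hops have $|a_i-1|\le\zeta$, and *irregular* otherwise. Fix a small $\delta>0$. By (2),
$$
S_k\ge\delta E_k\ \text{ for regular blocks},\qquad S_k\ge c\zeta^2\ge2N\varepsilon\ \text{ for irregular blocks}. \tag{9}
$$

Put $\Gamma=(\alpha_{\kappa-4\delta}+2\delta)s^2N\ln N$. Combine (5) with Part 2 of Theorem 3, taking $\kappa'=\kappa-4\delta$. For each fixed $\theta\in[0,2N]$, w.o.p., every regular block that starts at a position $x_0\in[0,4N]$ has
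$$
S-\delta E\ \ge\ \bar S-\delta(x_0-\theta)^2/N-\Gamma. \tag{10}
$$
Here we used $E=2s^2D(h)$ and $x_0-\theta=sh_0$.

Say that the path *fails* for $\theta$ if (6) or this assertion is violated. This event depends on the path alone, so the coupling plays no further role. Its probability is at most $R^{-10}$.

*Step 2: The case $\beta<5/3$.* We compare each block with a grid that is fixed before the relevant part of the path has been seen. Condition on $T$ and on the policy's independent randomness.

For $1\le k\le\bar k$, let $\sigma_k=t_{(k-1)N}+\ell$. For $k>\bar k$, let $\sigma_k=\infty$. Each $\sigma_k$ is a stopping time of the unterminated path. Restart the path at $\sigma_k$, and use the grid that begins at $y_{(k-1)N}+N$. Since $\ell\le NR/2$, this is a value $\theta\in[N/2,N]$ in the restarted coordinates, and it is known at time $\sigma_k$.

Let $\bar S_k$ be the cost of this grid, and let $f_k$ be the indicator of failure. By the strong Markov property and Lemma 1, conditionally on the path up to $\sigma_k<\infty$,
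$$
\bar S_k-CNf_k\quad\text{has mean}\quad\tfrac12N\varepsilon+o(Ns^2). \tag{11}
$$

Call $k$ *good* if blocks $k-1$ and $k$ are both regular. In that case block $k$ starts within $\zeta N$ of $\theta$, and hence after the restart. Also $(x_0-\theta)^2\le NE_{k-1}$ by the Cauchy–Schwarz inequality. So (9), (10) and $\bar S_k\le CN$ give
$$
S_k-\delta E_k+\delta E_{k-1}\ge\bar S_k-\Gamma-CNf_k .
$$
By (9), the sum of the left sides over good $k$ is at most the total excess cost of the regular blocks.

For every $k$, the right side is at most $N\varepsilon$, by (6). Apart from the last two indices, an index that is not good involves an irregular block. Each irregular block is involved in at most two indices, and by (9) it pays for both. Therefore
$$
\sum_kS_k\ \ge\ \sum_{k=1}^{\bar k}\big(\bar S_k-\Gamma-CNf_k\big)-2N\varepsilon .
$$
Take expectations, and use (11) and $N\bar k\ge M$. In particular,
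$$
\Phi\ge e\,\mathbb EM-o(1)-o(s^2/\rho),\qquad e=\tfrac12\varepsilon-\Gamma/N-o(s^2n)\in(0,\varepsilon). \tag{12}
$$

*Step 3: The case $\beta=\infty$.* For each integer $y\ge0$, restart the path at $\tau(y)$ and take $\theta=0$. The expected number of integers $y\le U_T/R$ at which the restarted path fails is at most $(1+1/\rho)R^{-10}$.

Assign each regular block $k$ to the integer $\lfloor y_{kN}\rfloor$. Different regular blocks receive different integers, and each has $x_0\in[0,1]$ in the restarted coordinates. Since $Ns>1/2$, both $1/N$ and $\varepsilon\sqrt{Nn}$ are $o(Ns^2n)$. Unless there is a failure, (6) and (10) thus give $S_k\ge Ne$, with $e$ of the form in (12). Irregular blocks also cost at least $Ne$. The incomplete block and each failure lose at most $N\varepsilon$. Hence (12) holds again.

*Step 4: The number of hops.* By (2), $a-1\le R^{-1/2}+CR^{1/2}\varphi(a,b)$ for all $a\ge0$. Summing over the hops gives
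$$
1/\rho\le(1+R^{-1/2})\,\mathbb EM+CR^{1/2}\Phi .
$$
Insert this in (12). Since $e=O(1/R)$, we obtain
$$
\rho\Phi\ge e-O(R^{-3/2})-o(s^2)-o(\rho).
$$
Now use (4), and let $\delta\to0$. ∎

**Corollary 1.** *Suppose also that $\rho=O(R^{-4/3})$. For fixed $\beta\ge0$ and $\ell=\lceil R^\beta\rceil$,*
$$
\frac{J_0-J_\ell}{J_0-J_\infty}\ \longrightarrow\
\begin{cases}0,&\beta\le1,\\ \tfrac32(\beta-1),&1\le\beta\le5/3,\\ 1,&\beta\ge5/3.\end{cases}
$$

*Proof.* For $\beta>1$, use Theorems 2 and 5. For $\beta\le1$, use the monotonicity of $J_\ell$ and compare with exponents decreasing to $1$. ∎

*Remark:* For the power cost with $\eta=2$ and $q=1/2$, which is the main example of [1], formula (1) reads
$$
J_0/J_\infty-1\sim\tfrac16\rho+\tfrac23\alpha R^{-4/3}\ln R .
$$

## VII. Conclusion

For smooth, strictly convex costs on a North–East lattice path, we have found the asymptotic price of deploying without a survey, and the part of it that a polynomial lookahead recovers. Replacing a tuned distance threshold by the optimal as-you-go rule saves a fraction $O(R^{-2})$ of the cost. Knowledge of the turns saves a larger, though still vanishing, fraction of order $R^{-4/3}\ln R$. On long paths, inspecting a bounded number of hops ahead recovers a vanishing share of this.

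The results are asymptotic, and we give no rate for the $o(1)$ terms. We know no closed form for $\alpha$. Shadowing and paths that fold back are not covered.

## Appendix A: Proofs of the Theorems in Section III

### A. Proof of Theorem 1

Let $f(x)=F(|x|/R)$, $\Delta(x)=\mathbb Ef(x+X_1)-f(x)$ and $\psi=pJ_0$. For a possibly randomized stopping time $\sigma\ge1$ of the unterminated path, put
$$
\Psi(\sigma)=\mathbb Ef(X_{\sigma\wedge T})-J_0\mathbb P(T\le\sigma)
=F(0)+\mathbb E\sum_{t<\sigma}(1-p)^t\big(\Delta(X_t)-\psi\big).
$$
This telescoping identity also underlies the fixed point algorithm of [1]. The problem restarts at each placement, so the Bellman equation says that $\inf_\sigma\Psi(\sigma)=0$.

Let $\sigma_r=\min\{t:|X_t|\ge r\}$. By renewal,
$$
J^{(r)}=\frac{\mathbb Ef(X_{\sigma_r\wedge T})}{\mathbb P(T\le\sigma_r)}=J_0+\frac{\Psi(\sigma_r)}{\mathbb P(T\le\sigma_r)}. \tag{13}
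$$
For $r\ge R$ we have $\sigma_r\ge R$, so $\mathbb P(T\le\sigma_r)\ge c\rho$. Taking $r=R$ and using (4) gives $1\le\rho J_0\le C$. The threshold in the theorem therefore satisfies $R\le r\le CR$ and $\psi=(m/R)F'(r/R)$. By (13), it suffices to prove that $\Psi(\sigma_r)\le CR^{-2}$.

Call $x$ *misclassified* if $|x|<r$ and $\Delta(x)>\psi$, or if $|x|\ge r$ and $\Delta(x)<\psi$. No stopping time does better than collecting exactly the negative terms of the series. Since $|X_t|$ is increasing, it follows that
$$
\Psi(\sigma_r)=\Psi(\sigma_r)-\inf\Psi\le\mathbb E\sum_{t:\,X_t\text{ misclassified}}|\Delta(X_t)-\psi| . \tag{14}
$$

Let $x$ be a point of the positive quadrant, with $(U,V)$ coordinates $(u,v)$. Then $u\ge c|x|$. If $|x|\le z_0R$ for a small constant $z_0$, then
$$
\Delta(x)\le F'(z_0+1/R)/R<\psi .
$$
If $|x|\ge z_1R$ for a large constant $z_1$, convexity gives
$$
\Delta(x)\ge\frac mR\,F'(|x|/R)\,\frac u{|x|}>\psi .
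$$
So misclassified points have $z_0R\le|x|\le z_1R$. In this range, Taylor's theorem and $|x|-u=O(v^2/R)$ give
$$
\Delta(x)-\psi=\frac mR\big[F'(|x|/R)-F'(r/R)\big]+O\big(R^{-2}(1+v^2/R)\big).
$$
At a misclassified point the error term must dominate the first term. As $F''\ge c$ on $[z_0,z_1]$, we get
$$
|\Delta(x)-\psi|\le CR^{-2}(1+v^2/R),\qquad |u-r|\le C(1+v^2/R).
$$

Put $H=1+\max_{t\le2z_1R}V_t^2/R$. Since $U$ increases by at least $c$ per step, the sum in (14) has at most $CH$ terms. Each is at most $CH/R^2$. Doob's inequality gives $\mathbb EH^2\le C$, which completes the proof. ∎

### B. Proof of Theorem 2

Suppose that $r/R=1+O(\rho+1/R)$, and let $\sigma=\sigma_r$, which lies between $cR$ and $CR$. Write $\varphi_t=\varphi(U_t/R,V_t/R)$. By renewal,
$$
J^{(r)}-\frac1\rho=\frac{\mathbb E\varphi_{\sigma\wedge T}}{\mathbb P(T\le\sigma)}
=(1+O(\rho))\Big[\frac{\mathbb E\sum_{t=1}^\sigma\varphi_t}{\mathbb E\sigma}+\frac{\mathbb E\varphi_\sigma}{p\,\mathbb E\sigma}\Big].
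$$
By the law of large numbers and bounded convergence, the first ratio tends to $\int_0^1\varphi(a,0)\,da=\chi$.

For the second ratio, put $z=|X_\sigma|/R=r/R+O(1/R)$ and $b=V_\sigma/R$. Then
$$
\varphi_\sigma=F(z)-z+\frac{b^2}{2z}+O(b^4).
$$
Wald's identity gives $\mathbb Eb^2=\nu m\,\mathbb E\sigma/R^2=(\varepsilon/\rho)\,p\,\mathbb E\sigma$, and Doob's inequality gives $\mathbb Eb^4=O(R^{-2})$. The term $F(z)-z$ is nonnegative, and it is $O(R^{-2})$ when $r=R$. Hence
$$
\rho J^{(r)}\ge1+\varepsilon/2+(\chi+o(1))\rho+O(R^{-2}),
$$
with equality when $r=R$.

The case $r=R$ gives the upper bound on $J_0$. That bound shows that the threshold of Theorem 1 has $r/R=1+O(\rho+1/R)$. Applying the inequality to this threshold, and using Theorem 1, gives the lower bound. ∎

## Appendix B: Proof of Lemma 1

*The coupling.* We use the following theorem [12]. Partial sums $\Sigma_t$ of i.i.d. variables with mean zero, unit variance and a finite moment generating function near zero can be coupled with a Brownian motion $W$ so that
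$$
\mathbb P\Big(\max_{t\le k}|\Sigma_t-W_t|>C\ln k+y\Big)\le Ce^{-cy}.
$$
We claim that there is a coupling under which, w.o.p.,
$$
V_{\tau(x)}/R=\sqrt\varepsilon\,B(x)+O(n/R)\qquad\text{for }0\le x\le R. \tag{15}
$$
If $q=1/2$, then $U_t=mt$, and (15) is immediate. Otherwise, with $u=Rx$,
$$
V_{\tau(x)}=\frac{u-m\tau(x)}{2q-1}+O(1). \tag{16}
$$
So we need a strong approximation of a renewal process, as in [13]. We include the short argument.

Couple $U$, within $O(n)$ for $CR^2$ steps, to a Brownian motion with drift $m$ and variance $(2q-1)^2\nu m$ per unit time. Its first passage process $\tilde\tau(u)$ has stationary independent increments with exponential moments. Per unit of $u$, their mean is $1/m$ and their variance is $(2q-1)^2\nu/m^2$.

W.o.p., $\tau(x)$ lies between $\tilde\tau((u-Cn)_+)$ and $\tilde\tau(u+Cn)+1$, and these differ by $O(n)$. Apply [12] again, now to $\tilde\tau$ at the integers, and glue the two couplings. By (16), $V_{\tau(x)}$ is then within $O(n)$ of a Brownian motion in $u$ with variance $\nu$ per unit. Rescaling gives (15).

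*The expansion.* W.o.p., $|B(I)|\le C\sqrt n$ for all intervals $I\subset[0,R]$ of length at most $2$. The $i$th hop has
$$
a_i-1=s(h_i-h_{i-1})+O(1/R),\qquad b_i=\sqrt\varepsilon\,B(I_i)+O(n/R).
$$
Use (3), together with $|a-1|b^2\le\zeta(a-1)^2+b^4/\zeta$. The additive errors are $O(n^2R^{-19/10}+n^{3/2}R^{-3/2})=o(s^2)$. Thus
$$
\varphi(a_i,b_i)=\tfrac12(\kappa+o(1))s^2(h_i-h_{i-1})^2+\tfrac12\varepsilon B(I_i)^2+o(s^2).
$$
Since $\varepsilon=s^{3/2}$,
$$
\tfrac12\varepsilon\sum_iB(I_i)^2=\tfrac12N\varepsilon+\tfrac12s^{5/2}(h_N-h_0)-s^2G(h).
$$
As $|h_N-h_0|\le N+D(h)$, this proves (5).

The hops of the even grid have length at most $CR$, so $\bar S\le CN$. The variable $-2\sqrt s\,G(0)$ is a centred chi-square variable with $N$ degrees of freedom. Its mean is zero, its variance is $2N$, and it is $O(\sqrt{Nn})$ w.o.p. The remaining assertions now follow from (5). ∎

## Appendix C: Proof of Theorem 3

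We need two lemmas.

**Lemma 2.** *Let $(I_i)$ and $(I_i')$ be finite families, each consisting of disjoint sets of measure at most $\Lambda$. Put $d_i=|I_i\triangle I_i'|$ and*
$$
Z=\sum_i\big(B(I_i)^2-|I_i|\big)-\sum_i\big(B(I_i')^2-|I_i'|\big).
$$
*With probability at least $1-2e^{-t}$,*
$$
|Z|\le C\sqrt\Lambda\,\Big(\sqrt{t\textstyle\sum_id_i}+t\max_i\sqrt{d_i}\Big).
$$

*Proof.* Let $A$ map the $i$th Euclidean basis vector to $\mathbf 1_{I_i}\in L^2(\mathbb R)$, and define $A'$ likewise. Then $Z$ has the law of $\sum_k\lambda_k(\xi_k^2-1)$. Here the $\xi_k$ are independent standard normal variables, and the $\lambda_k$ are the eigenvalues of
$$
AA^*-A'A'^*=(A-A')A^*+A'(A-A')^* .
$$
We have $\|A\|,\|A'\|\le\sqrt\Lambda$, and the squared Hilbert–Schmidt norm of $A-A'$ is $\sum_id_i$. Each point belongs to at most two of the sets $I_i\triangle I_i'$, so $\|A-A'\|^2\le2\max_id_i$. Hence $\sum_k\lambda_k^2\le4\Lambda\sum_id_i$ and $\max_k\lambda_k^2\le8\Lambda\max_id_i$. Bernstein's inequality gives the result. ∎

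For a power of two $j\le N$, let $h^{(j)}$ be the linear interpolation of $h$ between the multiples of $j$. On each dyadic interval $Q$ of length $2j$, the function $h^{(j)}-h^{(2j)}$ is a tent, of height $y_Q$ say. Put $D_j=\sum_Qy_Q^2/j$. The slopes of different tents are orthogonal, so
$$
\sum_{j_1\le j<j_2}D_j=D(h^{(j_1)}-h^{(j_2)})=D(h^{(j_1)})-D(h^{(j_2)}). \tag{17}
$$
For weights $\omega_i\ge0$, let $\omega(Q)$ be their sum over the interior of $Q$. Hölder's inequality, with exponents $2,4,4$, gives
$$
\sum_Q\sqrt{\omega(Q)|y_Q|}\le\Big(\sum_i\omega_i\Big)^{1/2}N^{1/4}D_j^{1/4}. \tag{18}
$$

Let $\Omega\subset\mathbb R$ be a deterministic set that meets every interval of length $3/2$ in at most two intervals, of total length at most $\Lambda$. Define $G^\Omega$ as $G$, with $I_i\cap\Omega$ in place of $I_i$. Thus $G=G^{\mathbb R}$, with $\Lambda=3/2$. Also put $W_\omega(h)=\sum_{0<i<N}\sqrt{\omega_i}\,W_i(h_i)$.

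**Lemma 3.** *Let $R^{c_0}\le N\le1/s$, and let $\omega$ be deterministic with $\sum_i\omega_i\le3N$. W.o.p. the following hold for all $h$ with $|h_0|\le R^2$ and $s|h_i-h_{i-1}|\le1/4$, and all powers of two $j_1<j_2\le N$. Writing $k=\log_2(j_2/j_1)$ and $\tilde D=D(h^{(j_1)}-h^{(j_2)})$,*
$$
|G^\Omega(h^{(j_1)})-G^\Omega(h^{(j_2)})|\le C\sqrt\Lambda\,\big(\sqrt n\,k^{3/4}+n/\sqrt{j_1}\big)N^{3/4}\tilde D^{1/4}+1, \tag{19}
$$
$$
|W_\omega(h^{(j_1)})-W_\omega(h^{(j_2)})|\le C\sqrt n\,k^{3/4}N^{3/4}\tilde D^{1/4}+1, \tag{20}
$$
$$
|G(h^{(N)})-G(0)|\le C\sqrt n\,N^{3/4}\big(D(h)+h_0^2/N\big)^{1/4}+1. \tag{21}
$$

*Proof.* Round each $h_i$ to a multiple of $s^{10}$. By the Brownian modulus of continuity, w.o.p. this changes both sides of each inequality by $o(1)$, uniformly in $h$. So we may assume that $h$ is rounded.

On a dyadic interval $Q$, the pair $(h^{(j)},h^{(2j)})$ is determined by three values of $h$. There are therefore only polynomially many choices of the interval and the pair. Apply Lemma 2 to each, with $t=Cn$ and $d_i\le2s|y_Q|$. W.o.p., the hops in $Q$ always contribute at most
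$$
C\sqrt\Lambda\,\big(\sqrt n+n/\sqrt j\big)\sqrt{j|y_Q|}
$$
to $|G^\Omega(h^{(j)})-G^\Omega(h^{(2j)})|$. Sum over $Q$, using (18) with unit weights. Then sum over $j$, using $\sum_jD_j^{1/4}\le k^{3/4}\tilde D^{1/4}$ and $\sum_jj^{-1/2}\le Cj_1^{-1/2}$. This proves (19).

For (20), the contribution of $Q$ is a centred Gaussian variable with variance at most $\omega(Q)|y_Q|$. W.o.p. it is at most $C\sqrt{n\,\omega(Q)|y_Q|}$ in every case, and the same summation applies.

For (21), let $H=\max\{|h_0|,|h_N|\}$. Lemma 2, applied to each of the polynomially many functions $h^{(N)}$, gives the bound $C\sqrt{nNH}$. Finally, $H^2\le2h_0^2+4ND(h)$. ∎

### A. Proof of Part 1

By stationarity we may assume $g_0=0$. Note that $\ln L$ is of order $n$, and that $|h_i|\le Ln^{7/8}$ for $h\in\mathcal H$.

*Step 1: Removing the quadratic part.* Put $\bar x_i=\theta+i+sg_i$ and $w=n^{-4}$. Let $\Omega$ be the union of the windows $[\bar x_i-w,\bar x_i+w]$. For $h\in\mathcal H$ we have $s|h_i|\le w$, so each relay stays in its window. Define
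$$
Z_i=B(\bar x_i-w)-B(\bar x_{i-1}+w),\qquad
W_i(y)=\frac{B(\bar x_i+sy)-B(\bar x_i)}{\sqrt s}\quad(|y|\le w/s).
$$
The $Z_i$ are i.i.d. centred normal variables with variance $1+o(1)$. The $W_i$ are two-sided Brownian motions on their domain, independent of each other and of the $Z_i$.

Expanding $B(I_i)^2=(Z_i+B(I_i\cap\Omega))^2$ gives the identity
$$
G(g+h)-G(g)=\sum_{i=1}^{L-1}(Z_{i+1}-Z_i)W_i(h_i)+G^\Omega(g+h)-G^\Omega(g).
$$
Apply (19) with $\Lambda=4w$, $j_1=1$ and $j_2=N=L$. W.o.p., uniformly on $\mathcal H$, the last difference is at most $Cn^{-2}n^{5/4}Ln^{7/16}+1=o(L)$ in absolute value.

Given the $Z_i$, the sum has the law of the process $W_\omega$, where $\omega_i=(Z_{i+1}-Z_i)^2$. It remains to estimate
$$
\mathcal M(\omega)=\max_{h\in\mathcal H}\{W_\omega(h)-\kappa'D(h)\}.
$$

Let $j_0$ be the power of two in $[n^2,2n^2)$. The $\omega_i$ have mean $2+o(1)$. Apply Bernstein's inequality to even and odd indices separately. W.o.p., for every run $P$ of at most $j_0$ consecutive indices,
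$$
\Big|\sum_{i\in P}(\omega_i-2)\Big|=o(j_0), \tag{22}
$$
uniformly in $P$. In particular $\sum_i\omega_i\le3L$. We condition on such a sequence $\omega$.

*Step 2: Removing the finest scales.* Let $\mathcal M'(\omega)$ be the same maximum, taken over those $h\in\mathcal H$ with $h=h^{(j_0)}$. By (17) and (20), w.o.p.,
$$
0\le\mathcal M(\omega)-\mathcal M'(\omega)\le CLn^{15/16}(\ln n)^{3/4}=o(Ln).
$$
The maximum of a Gaussian process whose variances are at most $v$ deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2v)}$ [14]. Here we may take $v=3L^2n^{7/8}$, so the deviation is $O(Ln^{15/16})$ w.o.p. Thus, w.o.p.,
$$
\mathcal M(\omega)=\mathbb E\mathcal M'(\omega)+o(Ln). \tag{23}
$$
This holds for any deterministic weights whose sum is at most $3L$.

*Step 3: Constant weights.* Let $\omega_i=y$ for all $i$, where $y\in[1,3]$ is fixed. Substitute $h=(y/\kappa'^2)^{1/3}\hat h$. By Brownian scaling, the objective becomes $y^{2/3}\kappa'^{-1/3}$ times the one in (7). By the second limit in (7), its unconstrained maximizer lies in $\mathcal H$ with probability tending to one. The first limit and (23) then give
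$$
\mathbb E\mathcal M'(y)=\big(\alpha y^{2/3}\kappa'^{-1/3}+o(1)\big)L\ln L. \tag{24}
$$

*Step 4: Comparison.* Let $h,h'$ be admissible for $\mathcal M'$, and put $u_i=|h_i-h_i'|$. On each dyadic interval of length $j_0$, the sequence $u$ is the absolute value of an affine function. Its total variation there is at most $2\max u$, and its sum is at least $cj_0\max u$. Summation by parts and (22) therefore give, uniformly in $h,h'$,
$$
\operatorname{Var}\big(W_\omega(h)-W_\omega(h')\big)=\sum_i\omega_iu_i=(2+o(1))\sum_iu_i .
$$

The Sudakov–Fernique inequality [14] states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected maximum. Hence, for fixed $\delta'\in(0,1)$ and large $R$,
$$
\mathbb E\mathcal M'(2-\delta')\le\mathbb E\mathcal M'(\omega)\le\mathbb E\mathcal M'(2+\delta').
$$
Combine this with (23) and (24), and take $\delta'$ small. Since $\alpha2^{2/3}\kappa'^{-1/3}=\alpha_{\kappa'}$, Part 1 follows. ∎

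### B. Proof of Part 2

As in Lemma 3, we may round $h$ to multiples of $s^{10}$. After rounding, $s|h_i-h_{i-1}|\le2\zeta$. Let $L$ be the largest power of two not exceeding $N/n^5$, so that $L\ge R^{c_0/2}$. Divide the block into $N/L$ sub-blocks.

On each sub-block write $h=g+h'$, where $g=h^{(L)}$ is affine and $h'$ vanishes at both ends. There are polynomially many possibilities for the sub-block and for $g$. We claim that, w.o.p., in every case,
$$
G(g+h')-G(g)\le\kappa'D(h')+(\alpha_{\kappa'}+\delta/2)L\ln L .
$$
If $h'\in\mathcal H$, this follows from Part 1 and a union bound. Otherwise $D(h')>Ln^{7/4}$, and (19) bounds the left side by
$$
Cn^{5/4}L^{3/4}D(h')^{1/4}+1\le Cn^{-1/16}D(h')\le\kappa'D(h').
$$
Summing over the sub-blocks and using (17), we obtain
$$
G(h)-G(h^{(L)})\le\kappa'D(h)+(\alpha_{\kappa'}+\delta/2)N\ln N .
$$

There are $O(\ln n)$ dyadic scales between $L$ and $N$, and $n/\sqrt L\le1$. So (19), (21) and Young's inequality give
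$$
\begin{aligned}
G(h^{(L)})-G(0)&\le C\sqrt n\,(\ln n)^{3/4}N^{3/4}\big(D(h)+h_0^2/N\big)^{1/4}+2\\
&\le\delta\big(D(h)+h_0^2/N\big)+C_\delta Nn^{2/3}\ln n .
\end{aligned}
$$
The last term is $o(N\ln N)$. Adding the two bounds completes the proof. ∎
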